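# False limits of the inertial shrinking projection algorithm in $p$-uniformly convex smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngwepe, Jolaoso, Aphane and Adiele proposed a shrinking projection algorithm for split variational inclusion and fixed point problems in which inertia, with bounded real parameters $\theta_n$, acts in the dual space. We determine when this inertia is harmless, in every $p$-uniformly convex smooth Banach space and for every bounded sequence $(\theta_n)$. We keep the averaging weights away from $1$ and use the metric resolvent in the range space. The algorithm solves every consistent problem if and only if the norm is Fréchet differentiable or $\liminf_n\operatorname{dist}(\theta_n,[-1,0])=0$. Otherwise, the non-solutions to which it can converge are exactly the nonzero points where the norm is not Fréchet differentiable. If $\inf_n\operatorname{dist}(\theta_n,[-1,0])>0$, each such point is already a false limit for a constant mapping and a suitable compact convex constraint set.

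**Keywords:** Bregman distance, shrinking projection, inertial algorithm, Fréchet differentiability, spreading model

**MSC 2020:** 47J25, 65J15, 46B20

## 1 Introduction

Let $E$ and $E_2$ be $p$-uniformly convex smooth real Banach spaces and let $C\subset E$ be closed and convex. Given maximal monotone operators $B_1$ on $E$ and $B_2$ on $E_2$, a bounded linear operator $A:E\to E_2$ and a mapping $T:E\to E$, we seek a point of
$$\mathrm{Sol}=\{x\in C:\ Tx=x,\ 0\in B_1x,\ 0\in B_2Ax\}.$$

Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method in Hilbert spaces. Kimura and Takahashi [2] extended it, without inertia, to strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Inertial terms in the sense of Alvarez and Attouch [3] were added later; see, for example, [4]. Recently, Uba [5] allowed any bounded real inertia in the primal space, under uniform smoothness assumptions.

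The closest work is that of Ngwepe et al. [6], who extrapolate through the duality mapping $J$:
$$Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\qquad \sup_n|\theta_n|<\infty .$$
Their abstract and Algorithm 3.1 ask only for smooth spaces, while their introduction and proofs assume uniform smoothness. These works give sufficient conditions, and we know of no earlier necessary condition on the norm.

We locate the exact boundary. Let $\mathcal N$ be the set of nonzero points at which the norm of $E$ is not Fréchet differentiable. For Algorithm 3.1 below we prove the following.

(i) If $\liminf_n\operatorname{dist}(\theta_n,[-1,0])=0$, smoothness suffices for convergence to a solution. Otherwise the set of possible false limits is exactly $\mathcal N$ (Theorem 4.1).

(ii) If $\inf_n\operatorname{dist}(\theta_n,[-1,0])>0$, each point of $\mathcal N$ is a false limit with $C$ compact and $T$ constant. It is also a false limit for a pure inclusion problem with $T=I$ (Theorem 4.2).

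(iii) In explicit spaces arbitrarily close to Hilbert space, every constant inertia in $(0,1)$ can prevent the algorithm from solving one linear equation over a compact convex set (Example 5.2).

Section 2 collects standard facts. Section 3 contains the algorithm and the main lemmas, and Section 4 the theorems. Section 5 gives examples, and Sections 6 and 7 discuss the scope of the results.

## 2 Preliminaries

Let $1/p+1/q=1$, $f=\|\cdot\|^p/p$, $f^*=\|\cdot\|_*^q/q$ and $J=\nabla f$. Put
$$V(u,\zeta)=f(u)-\langle\zeta,u\rangle+f^*(\zeta),\qquad \Delta(u,x)=V(u,Jx).$$
The following facts are standard [7, 8, 9].

The mapping $J$ is an odd, $(p-1)$-homogeneous, norm-to-weak continuous bijection. It is norm-to-norm continuous exactly at the points outside $\mathcal N$. Its inverse $J^{-1}=\nabla f^*$ is uniformly continuous on bounded sets. The function $V$ is Lipschitz on bounded sets, and $V(u,\cdot)$ is convex and coercive, with gradient $J^{-1}(\cdot)-u$. The function $\Delta(u,\cdot)$ is continuous. There are $\tau,C_q>0$ such that
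$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle,\tag{1}$$
$$\|\zeta-\eta\|_*^q\le\|\zeta\|_*^q-q\langle\eta,J^{-1}\zeta\rangle+C_q\|\eta\|_*^q.\tag{2}$$
We also have the three-point identity
$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jy-Jz,x-y\rangle.\tag{3}$$

For a nonempty closed convex set $K$, the Bregman projection $\Pi_Kx$ is the unique minimizer of $\Delta(\cdot,x)$ on $K$. A point $y\in K$ equals $\Pi_Kx$ if and only if
$$\langle Jy-Jx,u-y\rangle\ge0\qquad(u\in K).\tag{4}$$

A mapping $T$ with fixed point set $F(T)\neq\emptyset$ is *Bregman weak relatively nonexpansive* if $\Delta(u,Tx)\le\Delta(u,x)$ for $u\in F(T)$ and $x\in E$, and if $u_k\to u$ and $Tu_k\to u$ together imply $u\in F(T)$.

**Lemma 2.1.** *If closed convex sets $K_n$ decrease to $K\ne\emptyset$, then $\Pi_{K_n}x\to\Pi_Kx$.*

**Proof.** Put $u_n=\Pi_{K_n}x$. The numbers $\Delta(u_n,x)$ increase and are at most $\Delta(\Pi_Kx,x)$. By (3) and (4), $\Delta(u_m,u_n)\le\Delta(u_m,x)-\Delta(u_n,x)$ for $m\ge n$. So $(u_n)$ is Cauchy by (1). Its limit lies in $K$ and minimizes $\Delta(\cdot,x)$ there. ∎

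## 3 Main results

For $\lambda>0$, let $R_1=(J+\lambda B_1)^{-1}J$. Let $R_2$ be the metric resolvent of $B_2$, defined by $J_p^{E_2}(y-R_2y)\in\lambda B_2R_2y$.

**Algorithm 3.1.** The *parameters* are a bounded real sequence $(\theta_n)$ and sequences $\beta_n,\delta_n\in[0,\bar\beta]$, where $\bar\beta<1$. Assume that $T$ is Bregman weak relatively nonexpansive and $\mathrm{Sol}\ne\emptyset$. Take $x_0,x_1\in E$ and $C_1=C$. For $n\ge1$ compute
$$\begin{cases}
Jw_n=(1+\theta_n)Jx_n-\theta_nJx_{n-1},\\
r_n=(I-R_2)Aw_n,\qquad \ell_n=A^*J_p^{E_2}r_n,\\
Ju_n=Jw_n-\mu_n\ell_n,\qquad y_n=R_1u_n,\\
Jz_n=\beta_nJw_n+(1-\beta_n)\big(\delta_nJy_n+(1-\delta_n)JTy_n\big),\\
C_{n+1}=\{u\in C_n:\Delta(u,z_n)\le\Delta(u,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}$$
When $r_n\neq0$, the step size satisfies, for a fixed $\varepsilon>0$,
$$\mu_n\ge\varepsilon,\qquad \mu_n^{q-1}\le\frac{q\|r_n\|^p}{C_q\|\ell_n\|_*^q}-\varepsilon.\tag{5}$$

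This is the scheme of [6] with its step rule (41), subject to three adjustments. We intersect the solution set with $C$. We keep the weights away from $1$. Finally, we use the metric resolvent in $E_2$, because inequality (23) of [6] is a property of that resolvent. The two resolvents of $B_2$ coincide in all our counterexamples.

We call
$$\{u:\Delta(u,z_n)\le\Delta(u,w_n)\}=\{u:\langle Jz_n-Jw_n,u\rangle\ge f^*(Jz_n)-f^*(Jw_n)\}$$
the $n$th *cut*. If $z_n\ne w_n$, it is a half-space with inward normal $Jz_n-Jw_n$ that contains $z_n$ but not $w_n$.

**Lemma 3.2.** *The sequence $(x_n)$ is well defined and converges to some $v\in E$. If a subsequence of $(w_n)$ converges to $v$, then $v\in\mathrm{Sol}$. If $v\in\mathrm{Sol}$, then $v=\Pi_{\mathrm{Sol}}x_0$.*

**Proof.** Monotonicity of $B_2$ gives
$$\|r_n\|^p\le\langle\ell_n,w_n-u\rangle\quad\text{whenever }0\in B_2Au.\tag{6}$$
Fix $u\in\mathrm{Sol}$. By (2), (3), (5), (6) and monotonicity of $B_1$,
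$$\Delta(u,y_n)\le\Delta(u,w_n)-Q_n,\qquad Q_n=\Delta(y_n,u_n)+\frac{\varepsilon^2C_q}{q}\|\ell_n\|_*^q .$$
Convexity of $V(u,\cdot)$ then gives
$$\Delta(u,z_n)\le\Delta(u,w_n)-(1-\bar\beta)Q_n.\tag{7}$$
Thus $\mathrm{Sol}\subset\bigcap C_n$. Lemma 2.1 gives $x_n\to v=\Pi_{\bigcap C_n}x_0$, which also proves the last assertion.

Now work along a subsequence with $w_n\to v$. Since $v$ lies in every cut, $\Delta(v,z_n)\le\Delta(v,w_n)\to0$, so $z_n\to v$. By (7), $Q_n\to0$. Hence $\ell_n\to0$, and $r_n\to0$ by (6). The graph of $B_2$ is closed, so $0\in B_2Av$.

We may therefore use (6) at $v$. With (5), this gives
$$(\mu_n\|\ell_n\|_*)^{q-1}\le (q/C_q)\|w_n-v\|\to0 .$$
Thus $u_n\to v$, and $y_n\to v$ because $Q_n\to0$. The elements $Ju_n-Jy_n\in\lambda B_1y_n$ converge weakly to $0$. Maximal monotonicity yields $0\in B_1v$.

Finally, the formula for $Jz_n$ shows that $JTy_n\rightharpoonup Jv$. By (3),
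$$\Delta(v,Ty_n)\le\Delta(u,y_n)-\Delta(u,v)-\langle Jv-JTy_n,u-v\rangle\to0 .$$
So $Ty_n\to v$, and $v\in F(T)$. ∎

For the next two lemmas, fix $v\in\mathcal N$ and a compact set $\Theta\subset\mathbb R\setminus[-1,0]$, and put $\xi=Jv$. Note that $E$ is then infinite-dimensional. We first construct a curve that approaches $v$ in a prescribed way while its dual extrapolations stay away from $v$.

**Lemma 3.3.** *There is $c>0$ such that, for all $e,e'\in E$, there are maps $X:[1,\infty)\to E$ and $t:[1,\infty)\to(0,1]$ with the following properties.*

(a) *$JX$ is bounded and uniformly continuous in norm.*

(b) *$2^{s^2}t(s)$ is nonincreasing, and, as $s\to\infty$,*
$$X(s)=v+t(s)\big(-e+2^{-s}e'+o(2^{-s})\big).$$

(c) *For all large $s$, all $s'\ge s+2$ and all $\theta\in\Theta$,*
$$V(v,\zeta_\theta(s,s'))\ge c,\qquad\text{where }\ \zeta_\theta(s,s')=(1+\theta)JX(s')-\theta JX(s).$$

**Proof.** *Step 1: a curve in the dual space.* Put $\Phi(\eta)=V(v,\xi+\eta)$. Since $J$ is discontinuous at $v$, there is a weakly null sequence $(\eta_k)$ with $\inf\|\eta_k\|_*>0$ and $\Phi(\eta_k)\to0$.

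We use the spreading model argument of Brunel and Sucheston [10]. By Ramsey's theorem and diagonalization, we may pass to a subsequence for which
$$G(a_1,\dots,a_4)=\lim_{\substack{k_1<\dots<k_4\\ k_1\to\infty}}\Phi\Big(\sum_{i=1}^4a_i\eta_{k_i}\Big)$$
exists uniformly on bounded subsets of $\mathbb R^4$. The function $G$ is convex and nonnegative.

Replacing a coordinate $a_i$ by $0$ does not increase $G$. To see this, fix large indices $k_1<\dots<k_{i-1}$. By Mazur's theorem, take a convex combination of later $\eta_k$ with small norm. Choose the remaining indices beyond its support, and average over $k_i$ using convexity of $\Phi$.

Write $G_2(a,b)=G(a,b,0,0)=G(0,0,a,b)$ and
$$Z=\{(a,b)\in\mathbb R_+^2:G_2(a,b)=0\}.$$
This closed convex set contains $(0,0)$, $(1,0)$ and $(0,1)$. It is bounded, by the preceding paragraph and coercivity of $\Phi$.

For $\alpha\in[0,1]$, let $m(\alpha)\in(0,1]$ be the gauge of $Z$ at $(1-\alpha,\alpha)$. The function $m$ is convex and lower semicontinuous on $[0,1]$, hence continuous. Also $m(0)=m(1)$, since $G_2(a,0)=G_2(0,a)$. Therefore
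$$\Gamma(k+\alpha)=\frac{(1-\alpha)\eta_k+\alpha\eta_{k+1}}{m(\alpha)}$$
defines a bounded, uniformly continuous curve.

Put $\gamma=\operatorname{dist}(\Theta,[-1,0])$ and define $c$ by
$$2c=\min_{\alpha\in[0,1]} G_2\Big(\frac{1+\gamma}{m(\alpha)}(1-\alpha,\alpha)\Big)>0 .$$
For $\theta\in\Theta$, one of $1+\theta$ and $-\theta$ is at least $1+\gamma$. Delete the two coordinates carrying the other coefficient. Since $G_2$ is nondecreasing along rays from $0$, we get
$$\Phi\big((1+\theta)\Gamma(s')-\theta\Gamma(s)\big)\ge2c-o(1)\tag{8}$$
as $s\to\infty$, uniformly for $s'\ge s+2$ and $\theta\in\Theta$. Passing to a further subsequence of $(\eta_k)$ changes neither $G$ nor $c$.

*Step 2: the scale.* Given $e,e'$, let $K$ be the segment $[-e,-e+e']$. By Gâteaux differentiability and compactness, $\Delta(v+tu,v)=o(t)$ uniformly for $u\in K$. Choose a continuous $t(s)\in(0,1]$ with $2^{s^2}t(s)$ nonincreasing and
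$$\Delta(v+t(s)u,v)\le8^{-s}t(s)\qquad(u\in K).$$
Since $G_2$ vanishes on $Z$ and $\eta_k\rightharpoonup0$, we can thin out $(\eta_k)$ so that $\Phi(\Gamma(s))\le8^{-s}t(s)$ and $|\langle\Gamma(s),u\rangle|\le8^{-s}$ for all $s\geq1$ and $u\in K$. With $Y(s)=v+t(s)(-e+2^{-s}e')$, we obtain
$$V(Y,\xi+\Gamma)=\Phi(\Gamma)+\Delta(Y,v)-\langle\Gamma,Y-v\rangle\le3\cdot8^{-s}t(s).\tag{9}$$

*Step 3: correction.* We use a continuous form of the Brøndsted–Rockafellar argument [11]. The space $E^*$ is superreflexive, so it has an equivalent uniformly convex norm $|\cdot|$ by Enflo's theorem [12]. Let $\chi(s)$ be the unique minimizer of
$$\chi\mapsto V\big(Y(s),\xi+\Gamma(s)+\chi\big)+4^{-s}t(s)|\chi|^2,$$
and put $X(s)=J^{-1}(\xi+\Gamma(s)+\chi(s))$.

By (9), $|\chi(s)|^2\le3\cdot2^{-s}$. On bounded sets, the objective depends continuously on $s$ in the supremum norm, and it is uniformly convex, locally uniformly in $s$. Hence $\chi$ is continuous. This proves (a), and (c) follows from (8). The optimality condition gives $\|X(s)-Y(s)\|=O(4^{-s}t(s))$, which proves (b). ∎

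The next lemma shows that a suitable cut through a point of this curve makes that point the next iterate.

**Lemma 3.4.** *Let $X$ be the curve associated with $e,e'$. Let $\sigma>0$, let $g,h\in E^*$ satisfy*
$$\langle g,e\rangle>0,\quad\langle g,e'\rangle>0,\quad\langle h,e\rangle>0,\quad\langle h,e'\rangle=0,$$
*and put $x_0=J^{-1}(\xi-g)$. The following holds for all sufficiently large $S$.*

*Let $s_1\ge S$, $s_{j+1}\ge s_j+\sigma$ and $X_j=X(s_j)$. Let $D$ be the closed convex hull of the points $X_j$, the point $v-e+e'$ and the ray $v+\mathbb R_+e$. Let $\tilde h$ be either $h$ or $h+\xi-\zeta_\theta(s,s')$, with $\theta\in\Theta$ and $s,s'\ge S$. Fix $i$ and put*
$$H=\{u:\langle\tilde h,u-X_i\rangle\ge0\}.$$
*Then $\langle\tilde h,e\rangle\ge\frac12\langle h,e\rangle$, the interior of $H$ contains the ray and all $X_j$ with $j>i$, and $\Pi_{D\cap H}x_0=X_i$.*

**Proof.** Here $o(1)$ refers to $S\to\infty$ and is uniform in all subsequent choices. Put $t_j=t(s_j)$, $\omega_j=2^{-s_j}$ and $\tilde g=JX_i-Jx_0$.

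Since $JX(s)\rightharpoonup\xi$, the uniformly bounded functionals $\tilde g,\tilde h$ agree with $g,h$ at $e$ and $e'$ up to $o(1)$. For $j>i$ we have $t_j/t_i\le2^{-2S\sigma}=o(1)$, so
$$\langle\tilde h,X_j-X_i\rangle=t_i\big(\langle h,e\rangle+o(1)\big)>0.$$
The same holds with $v$ in place of $X_j$. This proves the first two assertions.

Put $\rho=2^{\sigma/2}>1$. Choose $\kappa$ so that $\phi=\tilde g-\kappa\tilde h$ vanishes at $e-\rho\omega_ie'$. Then
$$\kappa=\frac{\langle g,e\rangle}{\langle h,e\rangle}+o(1)>0,\qquad B:=\langle\phi,e'\rangle=\langle g,e'\rangle+o(1)>0 .$$
By Lemma 3.3(b),
$$\langle\phi,X_j-v\rangle=Bt_j\big((1+o(1))\omega_j-\rho\omega_i\big).$$
For $j<i$ this is positive, because $\omega_j\ge\rho^2\omega_i$. For $j=i$ it equals $-(\rho-1+o(1))Bt_i\omega_i$. For $j>i$ it is $o(1)Bt_i\omega_i$. Moreover, $\phi$ is positive at $e$ and at $-e+e'$.

Thus $X_i$ minimizes $\phi$ on $D$. It therefore minimizes $\tilde g=\phi+\kappa\tilde h$ on $D\cap H$, which is condition (4). ∎

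## 4 Strong convergence of Algorithm 3.1: the exact criterion

Fix $E$ and the parameters. We call $v\in E$ a *false limit* if $x_n\to v\notin\mathrm{Sol}$ for some choice of the remaining data allowed in Algorithm 3.1.

**Theorem 4.1.** *If $\liminf_n\operatorname{dist}(\theta_n,[-1,0])=0$, there are no false limits. Otherwise the set of false limits is exactly $\mathcal N$. In that case each $v\in\mathcal N$ occurs with $B_1=0$, $B_2=0$, $x_0=x_1=0$ and a continuous $T$ having a unique fixed point.*

**Proof.** Let $x_n\to v$. If $v\notin\mathcal N$, then $Jx_n\to Jv$ in norm, so $w_n\to v$.

Suppose instead that $\operatorname{dist}(\theta_n,[-1,0])\to0$ along a subsequence. Along it, $Jw_n$ is within $o(1)$ of the segment $[Jx_{n-1},Jx_n]$. Hence
$$\Delta(v,w_n)\le\max\{\Delta(v,x_{n-1}),\Delta(v,x_n)\}+o(1)\to0 .$$
In both cases, Lemma 3.2 gives $v\in\mathrm{Sol}$.

For the converse, let $v\in\mathcal N$. Choose $N\ge2$ and a compact $\Theta\subset\mathbb R\setminus[-1,0]$ containing $\theta_n$ for all $n\ge N$. With $B_1=0$ and $B_2=0$ we have
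$$Jz_n=(1-a_n)Jw_n+a_nJTw_n,\qquad a_n=(1-\beta_n)(1-\delta_n)\ge a:=(1-\bar\beta)^2 .$$
We assign the values $Tw_n$ successively and extend $T$ at the end.

*Step 1: prescribing a cut.* Suppose $\langle\tilde h,u-w_n\rangle>0$. The coercive function $\alpha\mapsto V(u,Jw_n+\alpha\tilde h)$ has negative derivative at $0$, so it returns to its initial value at some $\alpha>0$. Setting
$$JTw_n=Jw_n+(\alpha/a_n)\tilde h$$
produces the cut with inward normal $\tilde h$ and boundary through $u$. Since $\Delta(u,z_n)=\Delta(u,w_n)$, the values $Tw_n$ so obtained stay bounded when $u$ and $w_n$ do.

*Step 2: the set $C$.* Choose $e'\notin\mathbb Rv$ with $\langle\xi,e'\rangle>0$. Put $e=v+e'$ and $g=\xi$, so that $x_0=0=v-e+e'$. Take $X$ from Lemma 3.3.

The points $w=J^{-1}\zeta_\theta(s,s')$ form a bounded set. Choose $h$ with $\langle h,e'\rangle=0$ and $\langle h,v\rangle>0$, so small that $|\langle h,w-v\rangle|\le c/2$ on this set. By (1) and Lemma 3.3(c),
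$$\langle h+\xi-Jw,\,v-w\rangle\ge c/2\qquad(s\text{ large},\ s'\ge s+2).\tag{10}$$

Apply Lemma 3.4 with $\sigma=2$ and $s_j=S+2j$, and put $C=D$. For large $S$ we have $\inf_j\langle h,X_j\rangle>0$. Also, for $s\ge S$, the left side of (10) stays positive when $v$ is replaced by any $X_j$.

By homogeneity, $J^{-1}((1+\theta)JX_j)=\kappa_\theta X_j$, where $\kappa_\theta$ ranges over a compact subset of $\mathbb R\setminus[0,1]$ as $\theta$ ranges over $\Theta$. The points $\kappa_\theta v$ have distance bounded below from $[0,v]+\mathbb R_+e$. For large $S$, the set $C$ lies in an arbitrarily small neighbourhood of $[0,v]+\mathbb R_+e$. We can thus fix $S$ so that, for all $x$ of sufficiently small norm,
$$J^{-1}\big((1+\theta)JX_j-\theta Jx\big)\notin C\qquad(\theta\in\Theta,\ j\ge1).\tag{11}$$

*Step 3: the initial iterations.* Run the iteration from $x_0=x_1=0$ with the auxiliary mapping $T_\nu w=J^{-1}(Jw+\nu h)$, where $\nu>0$. Its cuts have the form $\{u:\langle h,u\rangle\ge c_n\}$, with
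$$\langle h,w_n\rangle<c_n\le\langle h,T_\nu w_n\rangle .$$
The run is well defined because $h$ is unbounded above on $C$. Since $[0,v]\subset C$ and $x_{n+1}$ has minimal norm in $C_{n+1}$, induction shows that $x_n$, $w_n$ and $T_\nu w_n$ tend to $0$ as $\nu\to0$, for each fixed $n$.

There is a first $m\ge N$ with $w_m\notin\{w_1,\dots,w_{N-1}\}$. Otherwise $(c_n)$ would be bounded, and Lemma 2.1 would give $x_n\to\bar x\in\bigcap C_n$. Then $Jw_n\rightharpoonup J\bar x$. As $(w_n)$ takes finitely many values, $w_n=\bar x$ eventually, contradicting $w_n\notin C_{n+1}$.

For $n<m$ we have $c_n\le\max_{k<N}\langle h,T_\nu w_k\rangle$. Therefore $x_{m-1},x_m,w_m\to0$ as $\nu\to0$, even though $m$ depends on $\nu$. Fix $\nu$ so small that $X_j\in C_m$ and $\langle h,X_j-w_m\rangle>0$ for all $j$, and that (11) holds with $x=x_m$. Set $Tw_n=T_\nu w_n$ for $n<m$.

*Step 4: the remaining iterations.* We use Step 1 to prescribe the cuts and Lemma 3.4 to identify the projections.

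- At $n=m$, cut with normal $h$ through some $X_j$. Then $x_{m+1}=X_j$.
- At $n=m+1$, we have $w_n\notin C$ by (11). Set $Tw_n=\Pi_Cw_n$. This cut contains $C$, so $x_{m+2}=w_{m+2}=X_j$.
- At $n=m+2$, cut with normal $h$ through a later point $X_{j'}$.
- At each $n\ge m+3$, cut with normal $h+\xi-Jw_n$ through a point $X_k$ later than $x_n$. Step 2 shows that this is allowed.

Since $1+\theta_{n+1}\ne0$, distinct choices of $x_{n+1}$ give distinct points $w_{n+1}$. By avoiding finitely many indices at each choice, we ensure that every $w_n$ with $n\ge m$ differs from all its predecessors. Here $w_{m+2}\ne w_{m+1}$ holds automatically, as only $w_{m+2}$ lies in $C$. The assignments are therefore consistent, and $x_n\to v$.

*Step 5: extension.* For $n\ne m+1$, the functional $JTw_n-Jw_n$ is a positive multiple of a normal $h_n$, where $(h_n)$ is bounded and $\inf\langle h_n,e\rangle>0$. The sequence $(Tw_n)$ is bounded. Hence, for large $\Lambda>0$, the point $x^*=v+\Lambda e\in C$ satisfies
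$$\langle JTw_n-Jw_n,x^*-Tw_n\rangle\ge0 .$$
For $n=m+1$ this holds by (4). Since $Tw_n\neq w_n$, identity (3) gives $\Delta(x^*,Tw_n)<\Delta(x^*,w_n)$ for every $n$.

The sequence $(w_n)$ has no convergent subsequence, because $Jw_n\rightharpoonup\xi$ while $\Delta(v,w_n)\ge c$ eventually. So we can surround its distinct terms by a locally finite family of disjoint closed balls, such that $\Delta(x^*,\cdot)>\Delta(x^*,Tw_n)$ on the ball about $w_n$. On that ball, of radius $\rho_n$, put
$$Tx=x^*+\Big(1-\frac{\|x-w_n\|}{\rho_n}\Big)(Tw_n-x^*).$$
Put $Tx=x^*$ elsewhere.

The mapping $T$ is continuous. By (3) and monotonicity of $J$, the function $\Delta(x^*,\cdot)$ is nondecreasing along rays from $x^*$. Hence $\Delta(x^*,Tx)<\Delta(x^*,x)$ for all $x\ne x^*$. Thus $T$ is Bregman weak relatively nonexpansive and $\mathrm{Sol}=F(T)=\{x^*\}$, while $x_n\to v\ne x^*$. ∎

If every $\theta_n$ stays away from $[-1,0]$, no specially designed mapping is needed.

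**Theorem 4.2.** *Suppose $\inf_n\operatorname{dist}(\theta_n,[-1,0])>0$, and let $v\in\mathcal N$. Let $x^*\ne v$ be sufficiently close to $v$, and consider either of the following problems:*

(A) *$T\equiv x^*$, $B_1=0$, $B_2=0$;*

(B) *$T=I$, $B_1$ is the normal cone operator of $\{x^*\}$, $B_2=0$.*

*Then there are a compact convex set $C\ni x^*$ and points $x_0,x_1$ for which $x_n\to v$.*

**Proof.** Let $\Theta$ be the closure of $\{\theta_n\}$, take $c$ from Lemma 3.3, and assume $0<\Delta(v,x^*)<c$. In both problems $Jz_n=(1-a_n)Jw_n+a_nJx^*$, with $a_n\in[a,1]$ and $a=(1-\bar\beta)^2$. The $n$th cut is $\{u:L_n(u,Jw_n)\ge0\}$, where
$$L_n(u,\zeta)=V(u,\zeta)-V\big(u,(1-a_n)\zeta+a_nJx^*\big).$$

Put $e=x^*-v$ and $h=Jx^*-\xi$, so that $\langle h,e\rangle>0$. Choose $e'\in\ker h\setminus\{0\}$, and take $X$ from Lemma 3.3. Choose $g$ positive at $e$ and $e'$, and put $x_0=J^{-1}(\xi-g)$. Since $\theta_1\ne0$, we can take $g$ so large that
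$$V\big(v,(1+\theta_1)JX(s)-\theta_1Jx_0\big)\ge c\qquad(s\ge1).\tag{12}$$

*Step 1: a change of sign.* By convexity,
$$V(v,\zeta)\ge c\quad\Longrightarrow\quad L_n(v,\zeta)\ge a\big(c-\Delta(v,x^*)\big)>0.\tag{13}$$
This applies to $\zeta=\zeta_{\theta_n}(s,s+2)$ for large $s$.

Next put $c'=\min_{a\le\alpha\le1}V(v,\xi+\alpha h)>0$. By Lemma 3.3(a), there is $\sigma\in(0,2)$ such that $\zeta=\zeta_{\theta_n}(s,s+\sigma)$ satisfies
$$V(v,\zeta)\le\Delta(v,X(s))+c'/2=c'/2+o(1).$$
As $s\to\infty$, this $\zeta$ converges weakly to $\xi$, uniformly in $n$. Weak lower semicontinuity and compactness of $[a,1]$ give
$$V\big(v,(1-a_n)\zeta+a_nJx^*\big)\ge c'-o(1).$$
So $L_n(v,\zeta)\le-c'/2+o(1)$.

Since $X(s'')\to v$ as $s''\to\infty$, we can fix $S$ so large that Lemma 3.4 applies and
$$L_n\big(X(s''),\zeta_{\theta_n}(s,s+\sigma)\big)<0<L_n\big(X(s''),\zeta_{\theta_n}(s,s+2)\big)\tag{14}$$
for all $n$ and all $s,s''\ge S$. By (12) and (13), we can also arrange that, for $x_1=X(S)$, the first cut contains $X(s'')$ for all $s''\ge S$.

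*Step 2: placing all cuts at once.* We use an infinite-dimensional Poincaré–Miranda argument. For $d=(d_n)_{n\ge2}$ with $d_n\in[\sigma,2]$, put $s_1=S$, $s_n=s_{n-1}+d_n$ and
$$F_n(d)=L_n\big(X(s_{n+1}),\zeta_{\theta_n}(s_{n-1},s_n)\big).$$
Each $F_n$ is continuous in the product topology. Let $P$ be the nearest point projection of $\mathbb R$ onto $[\sigma,2]$. By the Schauder–Tychonoff theorem, the map $d\mapsto\big(P(d_n-F_n(d))\big)_{n\ge2}$ has a fixed point.

At that point, $F_n>0$ would force $d_n=\sigma$, and $F_n<0$ would force $d_n=2$. Both contradict (14). Hence $F_n(d)=0$ for all $n\ge2$.

*Step 3: the trajectory.* Put $X_n=X(s_n)$, $x_1=X_1$ and
$$C=\overline{\operatorname{conv}}\big(\{x^*\}\cup\{X_j:j\ge2\}\big).$$
This set is compact because $X_j\to v$. The first cut contains $C$. Lemma 3.4 with $i=2$ and $\tilde h=h$ therefore gives $x_2=X_2$.

Suppose that $n\geq2$, $x_{n-1}=X_{n-1}$, $x_n=X_n$ and $X_j\in C_n$ for all $j\ge n$. The $n$th cut has inward normal
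$$Jx^*-Jw_n=h+\xi-\zeta_{\theta_n}(s_{n-1},s_n).$$
Its boundary passes through $X_{n+1}$, since $F_n(d)=0$. By Lemma 3.4, $X_j\in C_{n+1}$ for $j\ge n+1$, and $x_{n+1}=X_{n+1}$. By induction, $x_n=X_n\to v$. ∎

**Corollary 4.3.** *For constant inertia $\theta_n=\theta$, the following are equivalent:*

(i) *Algorithm 3.1 converges to $\Pi_{\mathrm{Sol}}x_0$ for all admissible data.*

(ii) *It does so whenever $T$ is constant, $B_1=0$, $B_2=0$ and $C$ is compact.*

(iii) *$\theta\in[-1,0]$, or the norm of $E$ is Fréchet differentiable away from $0$.*

**Proof.** Combine Theorems 4.1 and 4.2 with Lemma 3.2. ∎

**Corollary 4.4.** *If the first line of Algorithm 3.1 is replaced by $w_n=x_n+\theta_n(x_n-x_{n-1})$, then $x_n\to\Pi_{\mathrm{Sol}}x_0$ for every bounded $(\theta_n)$, without any Fréchet differentiability assumption.*

**Proof.** The proof of Lemma 3.2 does not use the formula for $w_n$, and now $w_n\to v$. ∎

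## 5 Illustrations

**Example 5.1.** Smooth norms that are not Fréchet differentiable are classical [8]. The following one is convenient for computation.

Fix $0<\kappa\le\frac14$ and numbers $0<d_k\le\kappa^2$ with $d_k\to0$. Write $|\cdot|$ for Euclidean norms and $(e_k)$ for the basis of $\ell_2$. On $\mathbb R\times\ell_2$, let $M$ be the norm dual to $(s^2+|y|^2+2\kappa|s||y|)^{1/2}$. Define $E$ by its dual norm
$$\|(\sigma,\eta)\|_*^2=M(\sigma,\eta)^2+\sum_kd_k\eta_k^2 .$$
This square is strictly convex and lies between $|\cdot|^2/(1+\kappa)$ and $(1+\kappa^2)|\cdot|^2$. The gradient of half of it has Euclidean Lipschitz constant at most $(1-\kappa)^{-1}+\kappa^2$. Hence $E$ is smooth and $2$-uniformly convex, and (2) holds with $C_2=2$.

For $\sigma>0$, direct maximization gives
$$M(\sigma,\eta)^2=\begin{cases}\sigma^2,&|\eta|\le\kappa\sigma,\\[2pt] \dfrac{\sigma^2+|\eta|^2-2\kappa\sigma|\eta|}{1-\kappa^2},&\kappa\sigma\le|\eta|\le\sigma/\kappa.\end{cases}\tag{15}$$
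In particular, $J^{-1}(1,\kappa e_k)=(1,\kappa d_ke_k)\to(1,0)$, while $J(1,0)=(1,0)$. So $(1,0)\in\mathcal N$.

Now take instead the $\ell_2$-sum of the planes with squared dual norms $M(\sigma,\eta)^2+d_k\eta^2$. This space is $2$-uniformly convex. Its duality mapping acts blockwise and preserves the norm of each block, so it is continuous. The same points show that it is not uniformly continuous on bounded sets. Thus the convergence part of Theorem 4.1, with arbitrary bounded inertia, covers spaces that are not uniformly smooth.

**Example 5.2.** Let $E$ be the first space of Example 5.1, and let $\theta_n=\theta\in(0,1)$. Put $L=((1+\theta)^2+\theta^2)^{1/2}$, choose $\rho\in(\kappa/L,\kappa)$, and set $b=L\rho/\kappa>1$.

Consider the equation $A(s,y):=s=b$. Thus $E_2=\mathbb R$, $B_2$ is the normal cone operator of $\{b\}$, $B_1=0$ and $T=I$. Take $\beta_n=\frac12$ and $\mu_n=4\kappa^2(1-\kappa^2)$, which satisfies (5).

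Let $s_n=1-(1-\rho/\kappa)\theta^n$, and fix $\alpha_n>0$ with $\sum_{n\ge2}\alpha_n^2=1$. Choose $k_1<k_2<\cdots$ increasing so fast that $D_n=\rho^2d_{k_n}$ and $m_n=2D_n/(s_{n+1}-s_n)$ satisfy
$$m_n\le s_n-s_0\quad(n\geq2),\qquad 2D_n+m_n\le\alpha_jD_j\quad(2\le j<n).\tag{16}$$
Define
$$Jx_0=\Big(s_0,-\rho\sum_{n\ge2}\alpha_ne_{k_n}\Big),\qquad x_n=(s_n,\rho d_{k_n}e_{k_n})\quad(n\ge1).$$
Let $C$ be the closed convex hull of the solution $(b,0)$ and the points $x_n$, $n\ge2$. We check that these $x_n$ are the iterates.

By (15), $Jx_n=(s_n,\rho e_{k_n})$ for $n\geq1$. Hence $Jw_n=(s_{n+1},\nu_n)$ with $|\nu_n|=\kappa b$. The second case of (15) gives
$$Aw_n=\frac{s_{n+1}-\kappa^2b}{1-\kappa^2},\qquad Jz_n=\big(s_{n+1}+2\kappa^2(b-s_{n+1}),\,\nu_n\big).$$
It also shows that the $n$th cut is exactly $\{s\ge s_{n+1}\}$.

For $n\ge2$, consider the affine function
$$u\mapsto\langle Jx_n-Jx_0,u-x_n\rangle-(s_n-s_0-m_n)(Au-s_n).$$
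It vanishes at $x_n$. At $x_j$, with $j\ge2$ and $j\ne n$, its value is $\alpha_jD_j-(1+\alpha_n)D_n+m_n(s_j-s_n)$. This is nonnegative by (16) and the definition of $m_n$. The value at $(b,0)$ is nonnegative as well. By (4), $x_n=\Pi_{C\cap\{s\ge s_n\}}x_0$.

Therefore the iterates converge to $(1,0)$, which does not solve $s=b$.

## 6 Discussion

(i) With $\beta_n=\delta_n=\frac12$, the problems in Theorem 4.2 satisfy all the hypotheses listed in Algorithm 3.1 of [6]. Theorem 4.1 of [6] is therefore false under smoothness alone. For the version studied here, Fréchet differentiability is the weakest replacement for uniform smoothness that permits all bounded inertia.

(ii) The two inertial sequences tested in [6] lie on opposite sides of the criterion. The choice $\theta_n=((-1)^n+3)/(10n)$ is safe in every $p$-uniformly convex smooth space. The choice $\theta_n=(2n+1)/(10n)$ fails for a constant mapping in every such space with $\mathcal N\ne\emptyset$.

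(iii) Our counterexamples use the freedom, present in [6], to choose the initial set $C$. We have not determined whether the criterion remains necessary when $C=E$ is imposed.

## 7 Conclusion

For Algorithm 3.1, false limits exist exactly when the inertia eventually stays away from $[-1,0]$ and the norm is not Fréchet differentiable. They are then precisely the nonzero points where Fréchet differentiability fails. Extrapolating in the primal space removes them.
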